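\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\diag}{\operatorname{diag}}

\title{Revealing by One Coin Toss:\\A Short Proof of the Exponential POMDP OPE Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo et al.\ proved that off-policy evaluation with a history-dependent logger
can require $\Omega(4^{H-1})$ trajectories of length $H$, although action
overlap, history coverage, and three revealing coefficients are constant.
One of these coefficients uses future observations alone. We give a short,
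self-contained proof with a smaller hard instance. It has at most two states
per layer, and its logger favors one reset action, chosen by a coin toss, for
the whole episode. A single linear identity shows that every noninitial state
is a fair sign whose correlation with the last observation is at least $1/3$.
This bounds all three revealing coefficients by $9$. Every bound in the
original theorem is matched or improved. The same instance has common
observation-only operators, a property that previously needed a second
construction.
\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), trajectories collected by a logging policy are
used to estimate the return of a different target policy. When the state is
hidden, polynomial guarantees rest on two conditions: the logged pasts should
cover the states, and the logged futures should reveal them.

\citet[Thm.~5]{zhang2025} proved that these conditions, with action overlap,
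suffice for model-based OPE when the logger is memoryless. In their Table~1
they conjectured that the problem becomes intractable for history-dependent
loggers. \citet{jajoo2026} and \citet{luo2026} confirmed this. The main theorem
of Luo et al.\ also keeps the revealing coefficient bounded after the actions
are deleted from the future.

Both proofs hide the identity of the model in a bit that any reset destroys.
In both, the logger remembers its \emph{latest} reset and tends to repeat it,
so the next action is informative about the current state. This memory is soon
overwritten, and a distant observation says almost nothing about it. To obtain
observation-only revealing, Luo et al.\ use two further states that emit a
noisy signal after each reset. They then follow the joint law of state and
memory through two blocks of states.

Our logger never updates its memory. It reads one fair sign $Z$ at the start
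and favors resetting to $Z$ from then on. Every later state is correlated with
$Z$, and therefore with the terminal state, however many resets come between.
The terminal observation alone then reveals every layer. The emitting states,
the block decomposition, and the memory process all disappear. By symmetry,
one calculation handles all three revealing coefficients.
Table~\ref{tab:comparison} compares the results.

\begin{table}[ht]
\centering
\small
\caption{Three hard pairs, each with target values $1/4$ and $3/4$.
Coefficients are upper bounds, except for the entry marked $\ge$, which is
explained in Section~\ref{sec:related}.}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}lcccccccc@{}}
\toprule
 & States & Actions & $C_A$ & $C_H$ & $C_F$ & $C_F^p$ & $C_F^{\rm obs}$ & Trajectories\\
\midrule
\citet{jajoo2026} & 2 & 3 & 6 & 3 & $35/9$ & 9 & $\ge(3/2)^{H-2}$ & $\Omega((3/2)^H)$\\
\citet{luo2026} & 4 & 4 & 8 & 113 & 245 & 800 & 245 & $\Omega(4^{H-1})$\\
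Theorem~\ref{thm:main} & 2 & 4 & 8 & $8/3$ & 9 & 9 & 9 & $\Omega(4^{H-1})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting and revealing coefficients}

We use the definitions of \citet{zhang2025} and \citet{luo2026}. At step
$h=1,\ldots,H$ of a partially observable Markov decision process (POMDP), the
state $S_h$ emits an observation $O_h$, which determines the reward. An action
$A_h$ follows, and for $h<H$ the next state is drawn given $(S_h,A_h)$. The
logger $\pi_b$ may use $O_h$ and the history
$\tau_{h-1}=(O_1,A_1,\ldots,O_{h-1},A_{h-1})$. A memoryless policy uses only
$h$ and $O_h$.

An estimator knows $\pi_b$, the target $\pi_e$, and a class $\mathcal M$ that
contains the true model $M$. It receives $n$ independent logged trajectories,
each listing all observations, rewards, and actions. It must estimate the
expected total reward $J_M(\pi_e)$.

The coefficients below are computed in one model at a time, under $\pi_b$.
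The overlap coefficient $C_A$ is the reciprocal of the smallest action
probability of $\pi_b$. With the belief vector
$b_h=\Pp(S_h=\cdot\mid\tau_{h-1})$, the history-coverage coefficient is
\[
 C_H=\max_{h<H}\lambda_{\min}\bigl(\E[b_hb_h^\top]\bigr)^{-1}.
\]
The full future and the observation-only future at step $h$ are
\[
 F_h=(O_h,A_h,\ldots,O_{H-1},A_{H-1},O_H),\qquad G_h=(O_h,\ldots,O_H).
\]
For $Y\in\{F_h,G_h\}$, let $U(y,s)=\Pp(Y=y\mid S_h=s)$, with zero rows removed.
Let $p$ be the law of $S_h$, and put
\begin{equation}
 \Sigma(Y)=U^\top\diag(U\one)^{-1}U,\qquad
 \Sigma^p(Y)=\diag(p)\,U^\top\diag(Up)^{-1}U.
 \label{eq:grams}
\end{equation}
The multi-step, observation-only, and prior-weighted revealing coefficients are
\[
 C_F=\max_{h<H}\|\Sigma(F_h)^{-1}\|_1,\quad
 C_F^{\rm obs}=\max_{h<H}\|\Sigma(G_h)^{-1}\|_1,\quad
 C_F^p=\max_{h<H}\|\Sigma^p(F_h)^{-1}\|_1,
\]
where $\|\cdot\|_1$ is the largest absolute column sum.

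\section{The one-coin construction}
\label{sec:construction}

The initial state is $S_1=0$, and every later state lies in $\{-1,+1\}$.
The first observation is a fair sign, $O_1=Z$. The last is $O_H=S_H$, and all
others are blank. The only reward is $(1+O_H)/2$, paid at step $H$.

For each sign $k$ there is a preserve action $c_k$ and a reset action $r_k$.
The transitions are
\begin{equation}
 S_{h+1}=
 \begin{cases}
 k, & A_h=r_k,\\
 S_h, & A_h=c_k,\ h\ge2,\\
 \text{a fresh random sign with mean }\theta k, & A_h=c_k,\ h=1.
 \end{cases}
 \label{eq:transition}
\end{equation}
Model $\mathsf M_0$ has $\theta=-1/2$, and model $\mathsf M_1$ has $\theta=1/2$.

The target always plays $c_{+1}$. At every step, the logger plays $r_Z$ with
probability $1/2$ and a uniformly random action otherwise:
\begin{equation}
 \pi_b(a\mid\tau_{h-1},O_h)=\tfrac18+\tfrac12\one\{a=r_Z\}.
 \label{eq:logger}
\end{equation}
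It depends on the history only through the first observation.

\section{Main lower bound}

\begin{theorem}[Two-state observation-only lower bound]
\label{thm:main}
For every $H\ge3$ there is a realizable class $\{\mathsf M_0,\mathsf M_1\}$
with at most two states per layer and four actions, together with a known
history-dependent logger and a memoryless target, such that both models satisfy
\begin{equation}
 C_A=8,\qquad C_H\le\tfrac83,\qquad \max\{C_F,C_F^{\rm obs},C_F^p\}\le9.
 \label{eq:constants}
\end{equation}
The values $J_i=J_{\mathsf M_i}(\pi_e)$ and the logged trajectory laws $P_i$
satisfy
\begin{equation}
 J_0=\tfrac14,\qquad J_1=\tfrac34,\qquad
 \KL(P_0\Vert P_1)=\frac{\log3}{2}\,4^{-(H-1)}.
 \label{eq:values}
\end{equation}
If $n\le4^{H-1}/2$, then every estimator $\widehat J$ has
\begin{equation}
 \max_{i\in\{0,1\}}P_i^{\otimes n}\bigl(|\widehat J-J_i|>\tfrac18\bigr)\ge\tfrac38.
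 \label{eq:risk}
\end{equation}
\end{theorem}

\begin{corollary}[No polynomial guarantee]
With a history-dependent logger, no sample size polynomial in $H$,
$\log|\mathcal M|$, and the five coefficients in \eqref{eq:constants}
guarantees error at most $1/8$ with probability $2/3$.
\end{corollary}
\begin{proof}
On these instances such a sample size is below $4^{H-1}/2$ for large $H$,
and $3/8>1/3$.
\end{proof}

Theorem~1 of \citet{luo2026} exhibits a different pair, with the larger
coefficients in Table~\ref{tab:comparison}. Its divergence is
$\kappa4^{-(H-1)}$, where $\kappa=\frac14\log\frac{27}2$, and it gives
\eqref{eq:risk} for $n\le4^{H-1}/(8\kappa)$. Since
$\kappa>\frac12\log3>\frac12$, our divergence is smaller and our range of $n$
is larger. The next four subsections contain the whole proof.

\subsection{Trajectories without a reset}

Under the target, $O_H=S_2$ has mean $\theta$. The value is therefore
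$(1+\theta)/2$, which is $1/4$ or $3/4$.

A logged trajectory amounts to $W=(Z,A_1,\ldots,A_H)$ together with $O_H$.
By \eqref{eq:logger}, $W$ is generated without reference to the states and has
the same law in both models. Condition on $W$. If $A_1,\ldots,A_{H-1}$ include
a reset, then $O_H$ is the sign of the last such reset in both models. The
remaining case has probability $q=4^{-(H-1)}$. There $A_1=c_k$ for some $k$,
and $O_H=k$ with probability $1/4$ in $\mathsf M_0$ and $3/4$ in $\mathsf M_1$.
Averaging over $W$ gives
\begin{equation}
 \KL(P_0\Vert P_1)=q\bigl(\tfrac14\log\tfrac13+\tfrac34\log3\bigr)
 =\tfrac q2\log3,\qquad \TV(P_0,P_1)=\tfrac q2.
 \label{eq:distance}
\end{equation}

\subsection{Coverage and the drift identity}

Equation~\eqref{eq:logger} gives $C_A=8$. At $h=1$ there is one state, so
$\E[b_1b_1^\top]$ and the matrices in \eqref{eq:grams} all equal $[1]$.
From now on fix $2\le h<H$. Each reset $r_k$ is played at step $h-1$ with
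probability $3/8$, and it makes $b_h$ the point mass at $k$. Hence
$\E[b_hb_h^\top]\succeq\frac38I$ and $C_H\le8/3$.

The revealing bounds use one fact about the dynamics: for $1\le t<H$,
\begin{equation}
 \E[S_{t+1}\mid Z,S_1,\ldots,S_t]=\tfrac12Z+\tfrac14S_t.
 \label{eq:drift}
\end{equation}
Indeed, the resets contribute $\frac58Z-\frac18Z$. The preserve actions
contribute $\frac14S_t$ when $t\ge2$, and
$\frac18(\theta-\theta)=0=\frac14S_1$ when $t=1$.

Since $S_1=0$ and $\E Z=0$, induction in \eqref{eq:drift} gives $\E S_h=0$.
Multiplying \eqref{eq:drift} by $Z$ gives
$\E[ZS_{t+1}]=\frac12+\frac14\E[ZS_t]$, so $\E[ZS_h]\ge\frac12$.
Multiplying it by $S_h$ then gives
\[
 \E[S_hS_{t+1}]\ge\tfrac14+\tfrac14\E[S_hS_t]\qquad(h\le t<H).
\]
These correlations start at $\E[S_h^2]=1$, and
$\frac14+\frac14\cdot\frac13=\frac13$, so they never fall below $1/3$. Thus
\begin{equation}
 S_h\text{ is a fair sign}\qquad\text{and}\qquad\E[S_hO_H]\ge\tfrac13.
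 \label{eq:correlation}
\end{equation}

\subsection{Revealing from the last observation}
\label{sec:revealing}

Let $Y$ be either $F_h$ or $G_h$. Put $\mu=\E[S_h\mid Y]$ and
$\lambda=\E[\mu^2]\le1$. Both futures contain the sign $O_H$, so
\eqref{eq:correlation} and Cauchy--Schwarz give
\[
 \tfrac13\le\E[S_hO_H]=\E[\mu\,O_H]\le\sqrt\lambda.
\]
Because $S_h$ is fair, Bayes' rule reads $U(y,s)=\Pp(Y=y)\,(1+s\mu(y))$, and
row $y$ sums to $2\Pp(Y=y)$. Since $\E\mu=0$, the $(s,s')$ entry of $\Sigma(Y)$
is $\frac12\E[(1+s\mu)(1+s'\mu)]=\frac12(1+ss'\lambda)$. That is,
\begin{equation}
 \Sigma(Y)=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},
 \qquad
 \Sigma(Y)^{-1}=\frac1{2\lambda}
 \begin{pmatrix}1+\lambda&\lambda-1\\\lambda-1&1+\lambda\end{pmatrix}.
 \label{eq:inverse}
\end{equation}
Hence $\|\Sigma(Y)^{-1}\|_1=1/\lambda\le9$. Finally, $p=\frac12\one$ makes the
two matrices in \eqref{eq:grams} equal. This proves \eqref{eq:constants}.

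\subsection{Two-point testing}

Replacing one factor at a time and using \eqref{eq:distance}, we get
$\TV(P_0^{\otimes n},P_1^{\otimes n})\le nq/2\le1/4$. Appending the estimator's
independent randomness does not change this distance. The events
$B_i=\{|\widehat J-J_i|\le1/8\}$ are disjoint, so
\[
 P_0^{\otimes n}(B_0)+P_1^{\otimes n}(B_1)
 \le P_0^{\otimes n}(B_0)+P_0^{\otimes n}(B_1)+\tfrac14\le\tfrac54.
\]
One of the two terms on the left is at most $5/8$. This gives \eqref{eq:risk}
and completes the proof of Theorem~\ref{thm:main}.\qed

\paragraph{The original divergence constant.}
A smaller divergence only makes the instance harder, but the exact constant
$\kappa$ is also attainable. Take $\theta=\mp\beta$, where $\beta\in(1/2,1)$
solves $\beta\log\frac{1+\beta}{1-\beta}=\kappa$. Such a $\beta$ exists by
continuity. Let the target's first action be $c_K$, where $K$ is a random sign
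with mean $1/(2\beta)$. The values are still $1/4$ and $3/4$, and the proof of
\eqref{eq:constants} did not use the value of $\theta$. The two quantities in
\eqref{eq:distance} become $\kappa q$ and $\beta q$, and $n\beta q\le1/4$ for
$n\le4^{H-1}/(8\kappa)$. This pair satisfies every displayed equality and
inequality in Theorem~1 of \citet{luo2026}.

\paragraph{Common observation-only operators.}
\citet[Prop.~1]{luo2026} use a second, eight-action construction to show that
knowing the observation-only operators does not help. Here the original pair
already has this property.

\begin{proposition}[Hardness with known operators]
For each $h<H$, the matrix $\Pp(G_h=\cdot\mid S_h=\cdot)$ is the same in the
two models of Section~\ref{sec:construction}. Therefore \eqref{eq:risk} also
holds for estimators given these matrices and common left inverses.
\end{proposition}
\begin{proof}
The law of a sign is determined by its mean. So \eqref{eq:drift}, which does
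not involve $\theta$, determines the law of $(Z,S_1,\ldots,S_H)$. Every
observation is a function of this vector. The extra input is thus identical in
the two models and can be built into the estimator.
\end{proof}

\section{Related work}
\label{sec:related}

The coverage and revealing conditions, and the question of their sufficiency
under history-dependent logging, are taken from \citet{zhang2025}, who build on
\citet{zhang2024}. The testing step is Le Cam's two-point method
\citep{lecam1973}.

The theorem reproved here is due to \citet{luo2026}. We keep their four actions
and their preserve probability $1/4$. We also borrow two devices from their
eight-action construction. One is to let the two preserve labels cancel the
model parameter on average. The other is that a balanced prior makes the
weighted and unweighted matrices coincide.

The simplest earlier instance we know is that of \citet{jajoo2026}. Our
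environment is essentially that two-state hold/reset environment, with the
hold action split in two and an initial coin added. The rare no-reset event and
the form \eqref{eq:inverse} appear in both earlier papers, and Jajoo also
expresses the nontrivial eigenvalue through the variance of the posterior. What
is new here is the logger \eqref{eq:logger} and the use of \eqref{eq:drift} to
reveal every layer from the last observation. This replaces Jajoo's separate
lemmas on the memory distribution, coarsening, unweighted revealing, and
weighted revealing.

A change of logger is needed, because Jajoo's instance does not have bounded
$C_F^{\rm obs}$. There each of the two resets always has probability at least
$1/6$ and overwrites both state and memory. Two runs from different states at
step $2$ can therefore be coupled to merge with probability at least $1/3$ per
step. Only the last observation is nonblank, so the two columns for $G_2$ are
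within total variation $(2/3)^{H-2}$. The matrix calculation in
Section~\ref{sec:revealing} applies to any two columns once they are given a
fair prior, and $\lambda\le\E|\mu|$, which equals their total variation
distance. Hence $C_F^{\rm obs}\ge(3/2)^{H-2}$ in that instance.

\section{Discussion and conclusion}

The logger \eqref{eq:logger} is an equal mixture of two memoryless policies,
one for each value of $Z$. Under either policy alone, the two columns for $F_h$
agree unless $A_h,\ldots,A_{H-1}$ all preserve, and they have disjoint supports
on that event. Then $\lambda=4^{-(H-h)}$, so $C_F=4^{H-2}$. Pooling the two
logs lowers $C_F$ to at most $9$, while the probability of an informative
trajectory stays at $4^{-(H-1)}$. The future predicts the state because both
depend on which policy collected the episode. Thus the polynomial guarantee for
memoryless logging already fails for a labeled mixture of two memoryless
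loggers, if revealing is measured on the pooled data.

\subsection*{AI use statement}

This paper was written by an AI system.

\subsection*{Reproducibility statement}

All calculations needed for the proofs appear in the text. No claim relies on
numerical computation, and none has been machine-checked.

\end{document}
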